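# Habituation on the optimal information–dissipation front of ligand sensing

Claude

*Autonomous unpublished manuscript*

## Abstract

Habituation is thought to help sensory systems gather information at low energetic cost, but the evidence comes from tuning particular models. Here we optimize over the network itself. We consider all finite Markov networks, with arbitrary storage, feedback and chemical driving, that bind a ligand by mass action at $N$ sites without consuming it. The log-concentration follows a stationary one-dimensional diffusion with constant diffusivity, regular drift and light tails. We prove an information–dissipation inequality for every such network and determine the Pareto front at large dissipation, including its additive constant. Information grows as one quarter of the logarithm of the power, and a receptor inhibited by one storage population attains this front. For a single binding site we also prove a converse. Along every sequence of networks approaching the front in this limit, dissipation adapts perfectly: on each interval of stimulus levels, half of the power is released through the active receptor. Every such sequence also contains a storage variable that acts as a leaky integrator. The response of this variable to weak repeated pulses habituates along a curve that does not depend on the network.

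## Introduction

Sensory systems must follow signals that wander over wide ranges, and they spend free energy to do so. From cells to animals, they also respond less and less to a repeated stimulus [1]. The dynamical ingredients of this habituation are well understood, since a few fading memories reproduce its main hallmarks [2–4]. Its function is less clear. One proposal is that it implements optimal filtering [5].

Nicoletti, Bruzzone, Suweis, Dal Maschio and Busiello [6] gave the question a thermodynamic form. They studied a receptor, a readout and a slow inhibitory storage. Varying two parameters numerically, they found that information gain peaks at intermediate habituation, close to the Pareto front between information and dissipation. This suggests that the trade-off itself selects habituation. To establish such a principle, one must find the front among all architectures and then identify the networks that reach it.

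Existing results address parts of this problem. Energy–accuracy relations are known for adaptive feedback models [7] and for push–pull readouts [8]. For the latter, Malaguti and ten Wolde [9] treated time-varying signals in the linear-noise approximation. For general networks, the second law bounds the learning rate by the dissipation [10,11]. Other general bounds concern the estimation of a constant concentration [12], static responses [13,14], the lag of reversible networks [15], and channels that relax between successive inputs [16]. Mora and Nemenman [17] found the limit that ligand arrivals, rather than energy, place on tracking a diffusing log-concentration. To our knowledge, neither the energetic front of tracking over all networks nor the structure of its optimizers has been determined.

In this work, we solve both problems at large dissipation for mass-action sensing of a diffusing signal, the second for a single binding site. The front lies far below the bound given by the second law. A receptor–storage loop of the kind proposed in [6] reaches it, and every optimal sequence of single-site sensors shares this loop's adaptation of dissipation and its habituation to weak pulses.

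## Results

### A general model for sensing

We use natural logarithms and measure heat in units of $k_BT$. The signal $h$ is the logarithm of a ligand concentration and evolves as

$$dh_t=-DV'(h_t)\,dt+\sqrt{2D}\,dB_t ,\tag{1}$$

where $B$ is a Brownian motion. Its stationary density is $\rho=e^{-V}$. Throughout, $V$ is smooth, $V''$ is bounded, and $\rho$ has finite exponential moments of all orders. Brackets denote stationary averages and primes denote derivatives in $h$. We set

$$\mathcal H=\langle V\rangle,\qquad \kappa=\langle V'^2\rangle=\langle V''\rangle,\qquad \nu^2=\operatorname{Var}V'' ,$$

so that $\mathcal H$ is the entropy of the signal.

A *sensor* has finitely many states $x$, each carrying $n_x\in\{0,\dots,N\}$ bound ligands. Its transition rates obey mass action,

$$k_{xy}(h)=k^0_{xy}\,e^{h\,(n_y-n_x)_+}.\tag{2}$$

We require only that the network be connected and that $k^0_{xy}>0$ whenever $k^0_{yx}>0$. The state may include any number of readout and storage populations, and these may act back on the binding sites. No timescale separation is assumed. Equation (2) does exclude ligand consumption, since every change of $n$ is an exchange with the external solution.

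Let $p(x,h)=\rho(h)q_x(h)$ be the joint stationary density. We write $I$ for the mutual information between $x$ and $h$, which bounds the information in any readout. The dissipated power is

$$\Sigma=\Big\langle\sum_y k_{xy}\log\frac{k_{xy}}{k_{yx}}\Big\rangle .\tag{3}$$

The Pareto front $I^*(\Sigma)$ is the supremum of $I$ over all sensors with $N$ sites that dissipate at most $\Sigma$. In all limits below, the signal and $N$ are fixed.

### Information from dissipation

We introduce the Fisher information of the sensor, its mean susceptibility, and a rescaled power:

$$J=\big\langle(\partial_h\log q)^2\big\rangle,\qquad \chi=\big\langle\partial_h\langle n\,|\,h\rangle\big\rangle,\qquad \Lambda=\sqrt{\frac{\Sigma}{16D}} .$$

**Theorem 1.** *Every sensor satisfies*

$$(J+\kappa)(J-\chi)\le\big(N\Lambda+\nu/2\big)^2 .\tag{4}$$

*Consequently, with $C=\kappa+N\sqrt\kappa/2+\nu/2$,*

$$I\le\mathcal H+\frac12\log\frac{N\Lambda+C}{2\pi e}.\tag{5}$$

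A sensor in instantaneous equilibrium has $J=\chi$ by the fluctuation–response relation. Equation (4) therefore gives the price of exceeding this equilibrium value.

For an Ornstein–Uhlenbeck signal with standard deviation $v$ and correlation time $\tau_H=v^2/D$, we have $\nu=0$ and $\kappa=v^{-2}$. The two bounds become

$$\Sigma\ge\frac{16D}{N^2}(J+v^{-2})(J-\chi),\qquad I\le\frac12\log\Big[1+\frac{Nv}{4}\big(2+\sqrt{\Sigma\tau_H}\big)\Big].\tag{6}$$

In the same setting, the learning-rate bound [10,11] reads $\Sigma\ge DJ$ and gives only $I\le\frac12\log(1+\Sigma\tau_H)$. At large power it allows twice as many bits as any sensor can hold.

### The optimal front and the role of storage

Consider a receptor that is passive ($r=0$) or bound and active ($r=1$), and put $z=2r-1$. Of $N_S$ storage molecules, $s$ are modified. They set the receptor's threshold $\theta=\delta\,(s-N_S/2)$. The rates are

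$$\begin{aligned} r:0\to1&\quad \Gamma e^{h}, &\qquad s\to s+1&\quad \gamma\,(N_S-s)(1+\varepsilon z),\\ r:1\to0&\quad \Gamma e^{\theta}, &\qquad s\to s-1&\quad \gamma\,s\,(1-\varepsilon z).\end{aligned}\tag{7}$$

Activity builds storage, and storage deactivates the receptor. This is the feedback structure of [6] and of classical adaptation models [7,18]. For $N>1$, we let the $N$ ligands bind in one concerted step.

**Theorem 2.** *As $\Sigma\to\infty$,*

$$I^*(\Sigma)=I_0(\Sigma)+O(\Sigma^{-1/4}),\qquad I_0(\Sigma)=\mathcal H-\frac12\log(2\pi e)+\frac14\log\frac{N^2\Sigma}{16D}.\tag{8}$$

*With suitable parameters, the loop (7) attains the front up to the same error.*

At large power, each additional bit thus multiplies the cost by sixteen. No further storage layer, clock or proofreading cycle improves on the simple loop by more than a vanishing amount of information.

The same analysis gives the cost of accurate adaptation. For $N=1$ and any threshold $\theta(x)$, let

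$$\mathcal E=\Big\langle\tanh^2\frac{h-\theta(x)}2\Big\rangle .$$

This is four times the mean squared distance of the binding curve $(1+e^{\theta-h})^{-1}$ from one half. As $\mathcal E\to0$, every sensor obeys

$$\Sigma\ge\big(1-O(\mathcal E)\big)\,D/\mathcal E^{2},\tag{9}$$

and the loop (7) attains the leading constant.

### Optimality requires intermediate adaptation

From now on $N=1$, and we write $r$ for $n$. We call a sequence of sensors *optimal* if $\Sigma\to\infty$ and $I-I^*(\Sigma)\to0$.

To compare arbitrary networks, we need a suitable measure of activity. Occupancy is not one, because speeding up all exits from active states changes the time spent there without changing the sequence of reactions at fixed $h$. We use the entropy produced in those reactions. For an edge $e=\{x,y\}$, let

$$\sigma_e(h)=(q_xk_{xy}-q_yk_{yx})\log\frac{q_xk_{xy}}{q_yk_{yx}}\ \ge0 .$$

Let $\sigma_A(h)$ be the sum over edges with at least one active end, let $\sigma_P(h)$ be the sum over the remaining edges, and let $\sigma=\sigma_A+\sigma_P$.

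A sequence with $\Sigma\to\infty$ has *activity profile* $\alpha$, a continuous function from $\mathbb R$ to $[0,1]$, if $\langle f(\sigma_A-\alpha\sigma)\rangle=o(\Sigma)$ for every continuous $f(h)$ of compact support. Thus $\alpha(h)$ is the limiting share of dissipation that involves the active receptor at stimulus level $h$.

**Theorem 3.** *Let $N=1$.*

*(a) Along every optimal sequence, and for every interval $\mathcal I$ of positive length,*

$$\frac{\langle\sigma_A\,|\,h\in\mathcal I\rangle}{\Sigma}\to\frac12,\qquad\frac{\langle\sigma_P\,|\,h\in\mathcal I\rangle}{\Sigma}\to\frac12 .\tag{10}$$

*(b) Every sequence with activity profile $\alpha$ satisfies*

$$\limsup\,\big[I-I^*(\Sigma)\big]\le\frac14\big\langle\log\big[4\alpha(1-\alpha)\big]\big\rangle .\tag{11}$$

Part (a) says that optimal sensors adapt perfectly, since their activity is the same for weak and strong stimuli. Part (b) shows that information is lost both when activity is suppressed too little and when it is suppressed too much. This is a network-independent counterpart of the intermediate optimum observed in [6].

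The loss can be large. If $\alpha$ follows a fixed binding curve $(1+e^{\theta_0-h})^{-1}$, then (11) gives a deficit of at least $\frac14\langle|h-\theta_0|\rangle-\frac12\log2$. Compensating for it asymptotically multiplies the power by at least $\frac14e^{\langle|h-\theta_0|\rangle}$, which is exponential in the width of the signal.

Occupancy is constrained too once peak power is limited. Suppose that on $\mathcal I$ the entropy produced per unit time spent in either receptor state is at most $K\Sigma$. Then (10) confines the limiting mean occupancy on $\mathcal I$ to $[1/(2K),\,1-1/(2K)]$.

### The hallmarks of habituation on the front

Optimality was defined through two stationary quantities, yet it also fixes the dynamics of memory. For any sensor, let $\theta(x)$ now denote the median of $h$ given $x$. We call it the *storage variable*. Define

$$\omega=2D\Lambda=\tfrac12\sqrt{D\Sigma}.\tag{12}$$

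To probe habituation, we start from the stationary state and add weak pulses to the fluctuating signal:

$$\delta h(t)=\Lambda^{-1/2}\sum_iG(\omega t-t_i).$$

The shape $G\ge0$ is a fixed nonzero Lipschitz function supported in $[0,T_s]$. There are finitely many fixed onsets, with $t_1\ge0$ and $t_{i+1}\ge t_i+T_s$. The response to pulse $n$ is the rescaled amount stored during it,

$$U_n=\sqrt\Lambda\,\big[\theta(x_{(t_n+T_s)/\omega})-\theta(x_{t_n/\omega})\big].$$

We write $o_P$ for a remainder of smaller order in probability.

**Theorem 4.** *Let $N=1$ and consider any optimal sequence.*

*(a) In the stationary state,*

$$\theta(x_t)=\omega\int_{-\infty}^te^{-\omega(t-s)}h_s\,ds+\xi_t+o_P(\Lambda^{-1/2}).\tag{13}$$

*The noise $\xi_t$ has mean zero given the entire signal path, and $\Lambda\langle\xi_t^2\rangle\to\frac12$.*

*(b) Under the weak pulses above, $U_n=\bar U_n+\tilde U_n+o_P(1)$. Here $\tilde U_n$ has mean zero and bounded mean absolute value, and*

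$$\bar U_n=\bar U_1\Big[1-(e^{T_s}-1)\sum_{i<n}e^{-(t_n-t_i)}\Big],\qquad \bar U_1=\int_0^{T_s}e^{-(T_s-s)}G(s)\,ds .\tag{14}$$

Equation (14) contains three classical hallmarks [1].

1. *Habituation.* For pulses with period $t_p$, the ratio $\bar U_n/\bar U_1$ decreases geometrically toward $1-(e^{T_s}-1)/(e^{t_p}-1)$.
2. *Spontaneous recovery.* An extra pause of physical duration $t$ multiplies the decrement by $e^{-\omega t}$.
3. *Frequency sensitivity.* More frequent pulses produce a more pronounced decrement.

The curve $\bar U_n/\bar U_1$ depends neither on the network nor on the pulse shape. As the regime is linear, it shows no intensity sensitivity.

## Discussion

We have determined the large-dissipation front of mass-action sensors of a diffusing signal. For one binding site, reaching it forces perfect adaptation of dissipation and a leaky-integrator memory. Minimal models of habituation postulate such a memory [2,4], and filtering models derive it from a statistical objective [5]. Here it follows from thermodynamic optimality among all networks in the class. Within this class, the results confirm the optimization principle proposed in [6].

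The exponent $1/4$ reflects the balance between sampling noise and signal drift identified in [9,17]. A similar quartic root, in terms of molecular events, limits noise suppression [19]. Our contribution is to show that this balance constrains every network through its heat alone, to find the exact constant, and to characterize the optimizers. Equation (12) adds a parameter-free prediction: the recovery rate of an optimal sensor is half the geometric mean of its power and the diffusivity of its environment.

Several restrictions should be kept in mind. Attaining the front uses fast binding and a large storage pool. Limits on these resources leave Theorem 1 valid but may prevent its saturation. Sensors that consume ligand [20] lie outside (2). The precise model of [6] also differs from ours, since it has a switching signal and a second, signal-independent activation pathway. Finally, Theorem 4 concerns pulses comparable to the sensor's resolution. Much stronger pulses of the same duration are atypical of the environment, and our argument does not constrain the response to them.

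## Methods

**Stationary state.** The joint generator is $L=W+W_H$, where

$$(Wf)_x=\sum_yk_{xy}(f_y-f_x),\qquad W_Hf=D(f''-V'f').$$

A stationary law exists because the signal is stationary and $x$ takes finitely many values. Its conditional probabilities solve the linear differential system

$$W_Hq_x+\sum_y(q_yk_{yx}-q_xk_{xy})=0,$$

so they are smooth. They are positive by the strong maximum principle and connectedness, which also implies uniqueness.

We use cutoffs $\eta_R(h)=\eta(h/R)$, where $\eta$ is smooth, nonincreasing in $|h|$, equal to $1$ on $[-1,1]$ and zero outside $[-2,2]$. For $R\ge1$, the functions $\eta_R'$ and $W_H\eta_R$ are uniformly bounded and vanish on $|h|<R$. Hence $\langle Lf\rangle=0$ for all smooth $f$ such that $f,f',f''$ grow at most polynomially.

Define the scores

$$u=(\log q)',\qquad w=(\log p)'=u-V'.$$

Since $\langle u\,|\,h\rangle=0$, we have $F:=\langle w^2\rangle=J+\kappa$. For each edge $e$, oriented arbitrarily from $x$ to $y$, let

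$$j_e=q_xk_{xy}-q_yk_{yx},\quad a_e=q_xk_{xy}+q_yk_{yx},\quad m_e=\max(n_x,n_y),\quad \nabla_ef=f_y-f_x .$$

The logarithmic mean is at most the arithmetic mean, so

$$\sigma_e\ge2j_e^2/a_e .\tag{15}$$

**Decomposition of the heat.** We first verify the familiar splitting of heat into entropy production and learning rate [10,11]:

$$\Sigma=\langle\sigma\rangle+DJ,\qquad\sigma=\sum_e\sigma_e .\tag{16}$$

For $f$ of compact support, integration by parts gives $\langle W_Hf\rangle=-D\langle uf'\rangle$. Applying $\langle Lf\rangle=0$ to $f=\eta_R\log q$, we obtain

$$\Big\langle\eta_R\sum_ej_e\nabla_e\log q\Big\rangle=D\langle\eta_Ru^2\rangle-\Big\langle(W_H\eta_R)\sum_xq_x\log q_x\Big\rangle .$$

The last term tends to zero because $\sum_xq_x\log q_x$ is bounded. Moreover, $j_e\log(k_{xy}/k_{yx})=\sigma_e+j_e\nabla_e\log q$, and the average (3) converges absolutely. Monotone convergence proves (16).

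In particular, $F<\infty$. The cutoffs then justify

$$\langle f'\rangle=-\langle wf\rangle\tag{17}$$

for smooth $f\in L^2$ with either $f'\in L^1$ or $f'\ge0$.

**An identity for the score.** The main step is to differentiate the stationarity condition with respect to the signal, in the spirit of Bakry and Émery [21]. We split a concentration change into a shift of state energies and a shift of barriers, as in [13]. Bounding the barrier part by entropy production is the idea behind response uncertainty relations [14].

Let $c(h)$ be smooth and constant outside a compact set, and put

$$g=w-(n-c),\qquad\zeta=(n-c)u-c'+V'' .$$

Both functions are in $L^2$. We claim that, for every smooth $f$ of compact support,

$$-\langle g\,Lf\rangle=\Big\langle\sum_e(m_e-c)\,j_e\nabla_ef\Big\rangle-D\langle\zeta f'\rangle .\tag{18}$$

Indeed, by (2),

$$(Lf)'=Lf'+\sum_yk_{xy}(n_y-n_x)_+(f_y-f_x)-DV''f' .$$

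We average, use $\langle Lf'\rangle=0$ and (17), and write $(n_y-n_x)_+=(m_e-c)-(n_x-c)$. This gives

$$-\langle wLf\rangle=\Big\langle\sum_e(m_e-c)j_e\nabla_ef\Big\rangle-\langle(n-c)Wf\rangle-D\langle V''f'\rangle .$$

Equation (18) follows on substituting $W=L-W_H$ and

$$\langle(n-c)W_Hf\rangle=-D\big\langle[(n-c)u-c']f'\big\rangle .$$

**The local inequality.** Let $\phi(h)$ be smooth with compact support. For any smooth $f$, expanding $\langle L(\phi f^2)\rangle=0$ yields

$$-\langle fL(\phi f)\rangle=\Big\langle\frac\phi2\sum_ea_e(\nabla_ef)^2\Big\rangle+D\langle\phi f'^2\rangle-\frac12\langle f^2W_H\phi\rangle .\tag{19}$$

Take $\phi\ge0$, use (18) with the test function $\phi g$, and use (19) with $f=g$. On each edge, completing the square and applying (15) gives

$$(m_e-c)j_e\nabla_eg-\tfrac12a_e(\nabla_eg)^2\le\frac{(m_e-c)^2j_e^2}{2a_e}\le\tfrac14(m_e-c)^2\sigma_e .$$

Writing $\sigma^{(c)}=\sum_e(m_e-c)^2\sigma_e$, we conclude that

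$$D\big\langle\phi\,(g'+\zeta/2)^2\big\rangle\le\frac14\langle\phi\,\sigma^{(c)}\rangle+\frac D4\langle\phi\zeta^2\rangle+\frac12\langle g^2W_H\phi\rangle-D\langle\phi'\zeta g\rangle .\tag{20}$$

This extends to every smooth $\phi\ge0$ that is constant outside a compact set. To see this, apply it to $\phi\eta_R$, with monotone convergence on the left and dominated convergence on the right. The choice $\phi=1$ shows that $w'\in L^2$, so $\langle w'\rangle=-F$ by (17).

**From Fisher to mutual information.** We need Stam's inequality [22] with a remainder, and we follow the transport proof of Cordero-Erausquin [23]. Let $P_x(h)$ be the density of $h$ given $x$, and let $\mathcal N$ be the standard normal density. Let $T=T_x(h)$ be the increasing map that sends $P_x$ to $\mathcal N$, so that $P_x=\mathcal N(T)\,T'$. Then

$$I=\mathcal H-\tfrac12\log(2\pi e)+\langle\log T'\rangle,\qquad\langle T^2\rangle=1,\qquad\langle T'\rangle=-\langle wT\rangle .$$

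For any $\lambda>0$, we have $\log T'\le\frac12\log\lambda+T'/\sqrt\lambda-1$. Therefore

$$I\le\mathcal H+\frac12\log\frac\lambda{2\pi e}+\frac12\Big(\frac F\lambda-1\Big)-\frac12\Big\langle\Big(\frac w{\sqrt\lambda}+T\Big)^2\Big\rangle .\tag{21}$$

Taking $\lambda=F$ gives

$$I\le\mathcal H+\tfrac12\log\frac{F}{2\pi e}.\tag{22}$$

This argument applies to any smooth positive joint density with finite second moment and finite $F$.

**Proof of Theorem 1.** Take $\phi=1$ and $c=N/2$ in (20). Then $g'=w'$, $\langle\zeta\rangle=\chi+\kappa$ and $\sigma^{(c)}\le N^2\sigma/4$. By Jensen's inequality, the left side is at least $D(F-\langle\zeta\rangle/2)^2$. Hence

$$F\,(F-\chi-\kappa)\le\frac{N^2\langle\sigma\rangle}{16D}+\frac14\operatorname{Var}\zeta .$$

The triangle inequality gives $\sqrt{\operatorname{Var}\zeta}\le N\sqrt J/2+\nu$. By (16), the right side above is thus at most

$$N^2\Lambda^2+\tfrac14N\nu\sqrt J+\tfrac14\nu^2 .$$

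Since (16) also gives $\sqrt J\le4\Lambda$, this proves (4).

Next, (17) gives $\langle(n-N/2)w\rangle=0$, so $\chi=\langle(n-N/2)V'\rangle\le N\sqrt\kappa/2$. Inequality (4) then implies

$$F\le N\Lambda+C ,\tag{23}$$

and (5) follows from (22). ∎

To obtain (9), apply (17) to $f=\tanh[(h-\theta(x))/2]$, for which $\langle f'\rangle=(1-\mathcal E)/2$. Cauchy–Schwarz gives $F\ge(1-\mathcal E)^2/(4\mathcal E)$, and (9) follows from (23). Theorems 2–4 are proved in the Supplementary Information.

## Supplementary Information

### S1. The receptor–storage loop attains the front

We prove Theorem 2. The upper bound follows from (5). For the lower bound it suffices to treat $N=1$. Indeed, concerted binding reads the signal $Nh$, which has diffusivity $N^2D$ and entropy $\mathcal H+\log N$, and substituting these values gives (8) for general $N$.

For large $\lambda$, choose in (7)

$$\delta=\lambda^{-2},\qquad\varepsilon=2/\lambda,\qquad N_S=\lceil\lambda^5\rceil,\qquad\gamma=\frac{2D}{\delta^2N_S}\le\frac{2D}\lambda .$$

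Write $W=W_R+W_S$ for the receptor and storage parts of the generator. Put $\Delta=h-\theta$ and $b=\tanh(\Delta/2)$, so that $\mathcal E=\langle b^2\rangle$. Direct computation gives

$$W_S\theta=\mu z-2\gamma\theta\quad\text{with }\mu=4D\lambda,\qquad W_Rz=\Gamma(e^h+e^\theta)(b-z).\tag{S1}$$

The total storage jump rate, multiplied by $\delta^2$, is at most $2D(1+\varepsilon)$.

**Choice of the receptor speed.** Apply stationarity to $f=zb/(e^h+e^\theta)$. We have $W_Rf=\Gamma b(b-z)$. Also, $|(W_S+W_H)f|$ is bounded by a multiple of $1+|h|$ that does not depend on $\Gamma$. We may therefore fix $\Gamma=\Gamma(\lambda)$ so large that

$$|\langle zb\rangle-\mathcal E|\le\lambda^{-2}.\tag{S2}$$

**Dissipation.** Let $\ell=\log[(1+\varepsilon)/(1-\varepsilon)]$. For $s\to s+1$, the logarithm of the rate ratio equals $\ell z$ plus the increment of $\log\binom{N_S}{s}$. This increment has zero stationary mean rate, so the storage contributes $(\ell/\delta)\langle zW_S\theta\rangle$ to (3).

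The receptor contributes $\frac12\langle W_R(z\Delta)\rangle$, which equals $-\frac12\langle(W_S+W_H)(z\Delta)\rangle$ by stationarity. Thus

$$\Sigma=\Big(\frac\ell\delta+\frac12\Big)\big(\mu-2\gamma\langle z\theta\rangle\big)+\frac D2\langle zV'\rangle .$$

Stationarity of $\theta^2$ gives $\mu\langle z\theta\rangle\ge-D(1+\varepsilon)$. Since $\ell/\delta=4\lambda+O(1/\lambda)$, we obtain

$$\Sigma\le16D\lambda^2+O(\lambda).\tag{S3}$$

**Tracking error.** The function $\Psi(\Delta)=2\log\cosh(\Delta/2)$ has $\Psi'=b$ and $\Psi''\le\frac12$. By Taylor's formula and (S1),

$$L\Psi\le D(1+\varepsilon/2)-DV'b-\mu zb+2\gamma\theta b .$$

We have $\theta b=hb-\Delta b\le|h|$. Averaging and using (S2) yields

$$4\lambda\mathcal E\le1+\sqrt{\kappa\mathcal E}+O(1/\lambda).$$

As $\mathcal E\le1$, this first gives $\mathcal E=O(1/\lambda)$ and then

$$4\lambda\mathcal E\le1+O(\lambda^{-1/2}).\tag{S4}$$

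Together, (S3) and (S4) show that the constant in (9) is sharp.

**Information.** Consider the trial conditional density

$$\pi(h|\theta)=\Big(1-\frac1\lambda\Big)\frac{e^{-2\lambda b^2}\mathbf 1_{|\Delta|\le1}}{C_\lambda}+\frac{\rho(h)}\lambda ,$$

where, by Laplace's method,

$$C_\lambda=\int_{-1}^1e^{-2\lambda b^2}d\Delta=\sqrt{2\pi/\lambda}\,\big(1+O(1/\lambda)\big).$$

Nonnegativity of relative entropy gives $I\ge\langle\log(\pi/\rho)\rangle$. We keep only the first term of $\pi$ when $|\Delta|\le1$, and only the second otherwise:

$$I\ge\Big\langle\mathbf 1_{|\Delta|\le1}\Big[V-2\lambda b^2+\log\frac{1-1/\lambda}{C_\lambda}\Big]\Big\rangle-\Pr(|\Delta|>1)\log\lambda .$$

By (S4), $\Pr(|\Delta|>1)=O(1/\lambda)$. Since $V\in L^2$, it follows that $\langle V\mathbf 1_{|\Delta|>1}\rangle=O(\lambda^{-1/2})$. Therefore

$$I\ge\mathcal H+\frac12\log\frac\lambda{2\pi e}-O(\lambda^{-1/2}).$$

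Given a budget $16D\Lambda^2$, take $\lambda$ equal to $\Lambda$ minus a sufficiently large constant. By (S3) the loop respects the budget, and (8) follows. ∎

### S2. The necessity of adaptation

We prove Theorem 3. Let $N=1$ and $\Sigma\to\infty$. By Theorem 2, we may replace $I^*$ by $I_0$. Fix smooth functions $\phi>0$ and $c$ that equal $1$ and $\frac12$, respectively, outside a compact set. In this case

$$\sigma^{(c)}=(1-c)^2\sigma_A+c^2\sigma_P .$$

**A weighted bound.** By (23), both $\langle g^2\rangle$ and $\langle\zeta^2\rangle$ are $O(\Lambda)$. The last three terms of (20) are therefore $O(\Lambda)$. Using $g'=w'+c'$ and Cauchy–Schwarz, we find

$$\big|\langle\sqrt\phi\,w'\rangle\big|\le\sqrt{\frac{\langle\phi\sigma^{(c)}\rangle}{4D}}+O(\sqrt\Lambda).$$

By (17) with $f=\sqrt\phi\,w$, the same bound holds for $\langle\sqrt\phi\,w^2\rangle$.

Now change the signal coordinate to $\tilde h$, with $d\tilde h/dh=\phi^{-1/4}$. The mutual information is unchanged. The signal entropy becomes $\mathcal H-\frac14\langle\log\phi\rangle$, and $F$ becomes

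$$\Big\langle\sqrt\phi\,\Big(w+\frac{\phi'}{4\phi}\Big)^2\Big\rangle=\langle\sqrt\phi\,w^2\rangle+O(\sqrt\Lambda).$$

We apply (22) in the new coordinate. Since $\langle\phi\sigma^{(c)}\rangle/\Sigma$ is bounded, this gives

$$e^{4(I-I_0)}\le e^{-\langle\log\phi\rangle}\,\frac{4\langle\phi\,\sigma^{(c)}\rangle}\Sigma+o(1).\tag{S5}$$

**Part (a).** Along an optimal sequence, the left side of (S5) tends to $1$. Taking $\phi=1$ and $c=\frac12$, and recalling (16), we get $\langle\sigma\rangle/\Sigma\to1$.

Let $f(h)$ be smooth with compact support, and let $\beta$ be small. The choice $\phi=1+\beta f$, $c=\frac12$ gives

$$\beta\,\langle f\sigma\rangle/\Sigma\ge\beta\langle f\rangle-O(\beta^2)-o(1).$$

The choice $\phi=1$, $c=\frac12+\beta f$ has $4\sigma^{(c)}=(1+4\beta^2f^2)\sigma-4\beta f(\sigma_A-\sigma_P)$, and gives

$$\beta\,\langle f(\sigma_A-\sigma_P)\rangle/\Sigma\le O(\beta^2)+o(1).$$

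We pass to the limit along the sequence and then let $\beta\to0$ from both sides. This shows that $\langle f\sigma_A\rangle/\Sigma$ and $\langle f\sigma_P\rangle/\Sigma$ both tend to $\langle f\rangle/2$.

The positive measures $\sigma_A\rho\,dh/\Sigma$ and $\sigma_P\rho\,dh/\Sigma$ have combined mass at most one. Each therefore converges weakly to $\rho\,dh/2$. The limit has no atoms, so (10) follows.

**Part (b).** Take $c$ with values in $(0,1)$. Since $\sigma^{(c)}=c^2\sigma+(1-2c)\sigma_A$ and $1-2c$ has compact support, the definition of the profile gives

$$4\langle\phi\sigma^{(c)}\rangle=\langle\phi Q\sigma\rangle+o(\Sigma),\qquad Q=4\big[(1-c)^2\alpha+c^2(1-\alpha)\big].$$

The function $Q$ is continuous, takes values in $(0,4]$, and equals $1$ outside a compact set. We approximate $1/Q$ uniformly by admissible functions $\phi$. Then (S5) and $\langle\sigma\rangle\le\Sigma$ give

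$$\limsup4(I-I_0)\le\langle\log Q\rangle .$$

Finally, let $c\to\alpha$ pointwise through admissible functions. Then $Q\to4\alpha(1-\alpha)$, and the reverse Fatou lemma proves (11). ∎

### S3. The dynamics of optimal storage

We prove Theorem 4. Take $\lambda=\Lambda$ in (21). Optimality and (23) imply

$$F/\Lambda\to1,\qquad\big\langle(w/\sqrt\Lambda+T)^2\big\rangle\to0 .\tag{S6}$$

We will express $w$ first through the tracking error and then through the past trajectory.

**The score is the tracking error.** Let $\epsilon_x$ be the conditional mean of $|w/\sqrt\Lambda+T|$ given $x$. By (S6), $\epsilon_x\to0$ in probability. From $P_x=\mathcal N(T)T'$ we get

$$\big(P_x/\sqrt\Lambda-\mathcal N(T)\big)'=P_x\,\big(w/\sqrt\Lambda+T\big).$$

Both $P_x$ and $\mathcal N(T)$ vanish at $-\infty$, the first because $P_x$ and $P_x'$ are integrable. Integrating gives $|P_x/\sqrt\Lambda-\mathcal N(T)|\le\epsilon_x$, that is,

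$$\big|T'/\sqrt\Lambda-1\big|\le\epsilon_x/\mathcal N(T).$$

The map $T$ is increasing and vanishes at the median $\theta(x)$. Fix $R>0$, and suppose that $|T_x(h)|\le R$ and $\epsilon_x\le\mathcal N(R)/2$. Integration from $\theta(x)$ to $h$ gives first $\sqrt\Lambda\,|h-\theta|\le2R$, and then

$$\big|T-\sqrt\Lambda\,(h-\theta)\big|\le2R\,\epsilon_x/\mathcal N(R).$$

Since $T$ is standard normal and $R$ is arbitrary, the left side tends to zero in probability. With (S6), this yields

$$h-\theta(x)=-w/\Lambda+o_P(\Lambda^{-1/2}).\tag{S7}$$

**The score is a filtered trajectory.** This step analyzes near-equality in a path-space Cramér–Rao bound, of the type used in filtering by Bobrovsky and Zakai [24]. Set $c=\frac12$ and consider the stationary process on the whole time axis.

Give each jump along an edge $e$ the weight $(m_e-\frac12)j_e/a_e$, and give the reverse jump the opposite weight. Let $M$ be the compensated sum of these weights. It is a martingale orthogonal to $B$. By (15), its mean quadratic variation per unit time is

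$$\Big\langle\sum_e\frac{j_e^2}{4a_e}\Big\rangle\le\frac\Sigma8 .\tag{S8}$$

Define the stationary, square-integrable process

$$Z_t=\int_{-\infty}^te^{-\omega(t-s)}\Big[dM_s-\frac{\omega+D\zeta_s}{\sqrt{2D}}\,dB_s-\omega\big(r_s-\tfrac12\big)ds\Big].$$

For smooth $f$ of compact support, Itô's product rule and stationarity of $Z_tf(x_t,h_t)$ give

$$\langle Z\,(\omega-L)f\rangle=\Big\langle\sum_e(m_e-\tfrac12)j_e\nabla_ef\Big\rangle-\langle(\omega+D\zeta)f'\rangle-\omega\langle(r-\tfrac12)f\rangle .$$

By (17) and (18), the right side equals $\langle g\,(\omega-L)f\rangle$. Hence the $L^2$ function $\psi=\langle Z\,|\,x,h\rangle-g$ satisfies $\langle\psi\,(\omega-L)f\rangle=0$ for all such $f$.

Thus $p\psi$ is a weak solution of a linear differential system with smooth coefficients and constant leading coefficient, so $\psi$ is smooth. Testing with $\eta_R\psi$ and using (19), we obtain

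$$\omega\langle\eta_R\psi^2\rangle\le\tfrac12\langle\psi^2W_H\eta_R\rangle\to0\qquad(R\to\infty).$$

Therefore $\langle Z\,|\,x,h\rangle=g$.

Now define

$$\xi_t=\frac1\Lambda\int_{-\infty}^te^{-\omega(t-s)}dM_s,\qquad E_t=\sqrt{2D}\int_{-\infty}^te^{-\omega(t-s)}dB_s,\qquad Y=\Lambda(\xi-E).$$

Recall that $\omega=2D\Lambda$ and $\Sigma=16D\Lambda^2$. The Itô isometry and (S8) give

$$\langle\xi^2\rangle\le\frac1{2\Lambda},\qquad\langle E^2\rangle=\frac1{2\Lambda},\qquad\langle\xi E\rangle=0 ,$$

so that $\langle Y^2\rangle\le\Lambda$. Moreover,

$$\|Z-Y\|_2\le\sqrt{\frac{D\langle\zeta^2\rangle}{4\omega}}+\frac12=O(1).$$

As $|g-w|=\frac12$, it follows that $\langle Yw\rangle=F+O(\sqrt\Lambda)$. By (S6),

$$0\le\langle(Y-w)^2\rangle=\langle Y^2\rangle-F+O(\sqrt\Lambda)\le\Lambda-F+O(\sqrt\Lambda)=o(\Lambda).\tag{S9}$$

**Part (a).** Equation (S9) forces $\langle Y^2\rangle/\Lambda\to1$, and hence $\Lambda\langle\xi^2\rangle\to\frac12$. Combining (S7) and (S9) gives

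$$h-\theta=E-\xi+o_P(\Lambda^{-1/2}).$$

Let $\bar h_t=\omega\int_{-\infty}^te^{-\omega(t-s)}h_s\,ds$. Equation (1) and integration by parts give

$$E_t=h_t-\bar h_t+D\int_{-\infty}^te^{-\omega(t-s)}V'(h_s)\,ds .\tag{S10}$$

The last term is $O(1/\Lambda)$ in $L^2$, which proves (13).

The signal evolves autonomously. Given its entire path, $x$ is therefore a Markov chain with rates $k_{xy}(h_t)$, and $M$ remains a martingale. Hence $\xi_t$ has conditional mean zero.

**Part (b).** The perturbed input $h+\delta h$ solves (1) with an additional drift, bounded in absolute value by

$$|\partial_t\delta h|+D\|V''\|_\infty|\delta h| .$$

The time integral of the square of this bound stays bounded along the sequence, because $\int(\partial_t\delta h)^2dt$ is a constant multiple of $\omega/\Lambda=2D$ and $\int\delta h^2\,dt\to0$.

By Girsanov's theorem, the law of the perturbed input has a density $\mathcal D$ with respect to the stationary law, with $\langle\mathcal D^2\rangle$ uniformly bounded. The sensor has the same conditional law given its input in both experiments. So $\mathcal D$, which depends only on the input path, is also the density of the joint law.

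By Cauchy–Schwarz, events of vanishing stationary probability have vanishing probability under the pulses. Thus (13) continues to hold with $h+\delta h$ as input. Under the pulses, $\xi_t$ has mean $\langle\mathcal D\xi_t\rangle=0$ and mean absolute value $O(\Lambda^{-1/2})$.

The increment of $\bar h$ over a pulse has mean zero by stationarity. It is also $O(\Lambda^{-1/2})$ in $L^2$, by (S10) and $\partial_t\bar h=\omega(h-\bar h)$. We take $\tilde U_n$ to be $\sqrt\Lambda$ times the increment of $\bar h+\xi$ over pulse $n$.

It remains to compute the filtered contribution of the pulses. In rescaled units, each pulse contributes $\bar U_1$ to the storage at its end, and this contribution then decays at unit rate. The storage due to earlier pulses at the onset of pulse $n$ is therefore

$$\bar U_1\sum_{i<n}e^{-(t_n-t_i-T_s)} .$$

During pulse $n$, a fraction $1-e^{-T_s}$ of this amount is lost and $\bar U_1$ is added. The net increment is (14). ∎
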